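# A short proof of the limit theorems for the kernel estimator of a multivariate distribution function under geometric mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Yang established pointwise asymptotic normality and a uniform almost sure rate for the kernel estimator of a multivariate distribution function. Their setting is a strictly stationary, geometrically strongly mixing sequence with a smooth density, a kernel of matching order, and bandwidths small enough to make the bias $o(n^{-1/2})$. We give a short, self-contained proof of both theorems. The Berry-Esseen and Bernstein inequalities quoted in the original argument are replaced by two lemmas, each derived in a few lines from the covariance inequality for bounded variables. The proof needs fewer bandwidth conditions. It also gives, for mixing data, the rate $(\log n/n)^{1/2}$ that Liu and Yang obtained for independent data.

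**Keywords:** bandwidth; central limit theorem; covariance inequality; exponential martingale; kernel; strong mixing; telescoping sum

**Short Running Title.** Short Proofs for Kernel Distribution Estimation

## 1. Introduction

Let $X_1,\dots,X_n$ be consecutive terms of a strictly stationary sequence $\{X_j\}_{j\in\mathbb Z}$ in $\mathbb R^d$, with distribution function $F$ and density $f$. Write $F_n(x)=n^{-1}\sum_{j=1}^n I\{X_j\le x\}$, where vectors are compared coordinatewise. Given a univariate kernel $K$ and positive bandwidths $h=(h_1,\dots,h_d)$ depending on $n$, the smooth counterpart of $F_n$ is

$$
\hat F(x)=\frac1n\sum_{j=1}^n\int_{-\infty}^x K_h(X_j-u)\,du,\qquad K_h(u)=\prod_{\nu=1}^d\frac1{h_\nu}K\Big(\frac{u_\nu}{h_\nu}\Big). \tag{1.1}
$$

For independent univariate data this estimator goes back to Nadaraya (1964) and Yamato (1973). Liu and Yang (2006) treated arbitrary $d$ under geometric strong mixing. Under smoothness and bandwidth conditions recalled in Section 2, they proved a central limit theorem and the uniform almost sure rate $n^{-1/2}\log n$. Their proof has eight lemmas, two of which are imported: the Berry-Esseen bound of Sunklodas (1984) and the Bernstein inequality of Bosq (1998).

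The shortest other route we know combines existing results. The estimator $\hat F$ is a weighted average of translates of $F_n$, so uniform bounds pass from $F_n$ to $\hat F$; see Winter (1979) and Chacón and Rodríguez-Casal (2010). For $F_n$ one can quote the central limit theorem of Ibragimov (1962), together with an exponential inequality of Bosq (1998) or of Merlevède, Peligrad and Rio (2009). This leaves the treatment of dependence inside the quoted theorems. Their proofs use, respectively, big and small blocks, coupling with independent variables, and a recursive Cantor set construction. The deeper strong approximations of Philipp and Pinzur (1980) and Dhompongsa (1984) even give an iterated logarithm rate, so we make no claim that the rate below is new or optimal.

Our contribution is the proof. We keep the averaging identity and replace the quoted theorems by two direct arguments.

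* For the normal limit, we telescope the complex exponentials of two *adjacent* block sums, each starting from its far end. Their covariance at frequency $s$ is then $O(s^2)$, whatever the block lengths. No separating blocks have to be removed and estimated, and no comparison with $F_n$ is needed.
* For the uniform rate, we divide the exponential of each block sum by its conditional mean. Mixing controls these random normalizers in $L_1$, which is enough for Markov's inequality. There is no coupling, no recursion over scales, and no separate case for independent data.

Both arguments have antecedents. Deducing a central limit theorem from approximate factorization over adjacent blocks is the method of Newman (1980) for associated variables; Arab and Oliveira (2017) use it under another form of weak dependence. Telescoping before applying a covariance inequality is familiar from Rio (1995). The exponential martingale is classical, as in Freedman (1975), and Dedecker and Merlevède (2016) also use martingales in place of coupling. Closest to our second argument is Wintenberger (2010, Section 6.1), who separates odd and even blocks by the Cauchy-Schwarz inequality and controls conditional Laplace transforms in $L_\infty$. Strong mixing does not supply that $L_\infty$ control, which is why we keep the normalizers random.

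Section 2 states the two theorems, and Section 3 illustrates them. The Appendix contains the complete proofs.

## 2. Asymptotic results

Let $p\ge1$ be an integer and $h_{\max}=\max_\nu h_\nu$. Put $\mathcal F_j=\sigma(X_k,\,k\le j)$ and $\mathcal G_j=\sigma(X_k,\,k\ge j)$. We work under the following assumptions.

**(A1)** The density $f$ belongs to $C^{(p+1)}(\mathbb R^d)$, and its partial derivatives of order $p+1$ are integrable.

**(A2)** The sequence $\{X_j\}$ is strictly stationary, and for some $K_0,\lambda_0>0$,

$$
\alpha(k):=\sup_{A\in\mathcal F_0,\ B\in\mathcal G_k}|P(A\cap B)-P(A)P(B)|\le K_0e^{-\lambda_0k},\qquad k\ge1 .
$$

**(A3)** $n^{1/2}h_{\max}^{p+1}\to0$ as $n\to\infty$.

**(A4)** The kernel $K$ is integrable and vanishes outside $[-1,1]$. Moreover $\int K(v)\,dv=1$, and $\int v^rK(v)\,dv=0$ for $1\le r\le p$.

Each assumption follows from the one with the same label in Liu and Yang (2006); for (A1), note that $f=\partial_1\cdots\partial_dF$. They also require that $p$ be odd, $f$ bounded and $K$ Lipschitz, and they impose two conditions on the product $h_1\cdots h_d$. None of these is used here. The kernel may take negative values.

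**Theorem 1** *Assume (A1)-(A4) and fix $x\in\mathbb R^d$. The series*

$$
V(x)=\sum_{l=-\infty}^{\infty}\gamma(l),\qquad \gamma(l)=P(X_0\le x,\ X_l\le x)-F(x)^2,
$$

*converges absolutely, and $\sqrt n\,\{\hat F(x)-F(x)\}\to N(0,V(x))$ in distribution. In particular, if $V(x)>0$,*

$$
\sqrt{nV^{-1}(x)}\,\{\hat F(x)-F(x)\}\to N(0,1).
$$

The last display is Theorem 1 of Liu and Yang, whose normalization presupposes $V(x)>0$. When $V(x)=0$, the law $N(0,0)$ is the point mass at zero.

**Theorem 2** *Assume (A1)-(A4). Then*

$$
\sup_{x\in\mathbb R^d}|\hat F(x)-F(x)|=O\big(n^{-1/2}(\log n)^{1/2}\big)\quad\text{a.s.}
$$

This contains both parts of Theorem 2 of Liu and Yang: the rate $n^{-1/2}\log n$ for mixing data and the rate $n^{-1/2}(\log n)^{1/2}$ for i.i.d. data.

## 3. Examples

### 3.1 The usual univariate bandwidth

Take $d=p=1$ and $h=cn^{-1/3}$ with $c>0$. Then (A3) holds, so both theorems apply under (A1), (A2) and (A4). This bandwidth is excluded by the original condition $n^{1/2}h_1\cdots h_d/(\log n)^{1/2}\to0$.

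### 3.2 Conditional survival curves

For $d=2$, the data analyses of Liu and Yang concern the curve

$$
Q(y)=1-\frac{F(c_2,y)-F(c_1,y)}{F(c_2,\infty)-F(c_1,\infty)} .
$$

Let $\hat Q$ be the same expression with $\hat F$ in place of $F$. Suppose (A1)-(A4) hold and the denominator of $Q$ is positive. The bound of Theorem 2 persists as a coordinate tends to infinity, so it controls both numerator and denominator. Hence $\sup_y|\hat Q(y)-Q(y)|=O(n^{-1/2}(\log n)^{1/2})$ a.s.

## Appendix

### A.1 Preliminaries

**Smoothing.** Write $\mathbf K(v)=\prod_\nu K(v_\nu)$, $\kappa=\int|\mathbf K|$ and $hv=(h_1v_1,\dots,h_dv_d)$. Substituting $u=X_j-hv$ in (1.1) gives

$$
\hat F(x)=\int F_n(x+hv)\,\mathbf K(v)\,dv. \tag{A.1}
$$

Therefore

$$
E\hat F(x)-F(x)=\int_{-\infty}^x\Big[\int\{f(u+hv)-f(u)\}\,\mathbf K(v)\,dv\Big]du .
$$

By (A4), the Taylor terms of degrees $1,\dots,p$ integrate to zero against $\mathbf K$. The bracket thus equals

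$$
\int\!\!\int_0^1\frac{(1-t)^p}{p!}\,\{(hv\cdot\nabla)^{p+1}f\}(u+thv)\,dt\;\mathbf K(v)\,dv .
$$

By (A1) and translation invariance, its $L_1(du)$ norm is $O(h_{\max}^{p+1})$. Hence (A3) gives

$$
\sup_x|E\hat F(x)-F(x)|=o(n^{-1/2}). \tag{A.2}
$$

**Mixing.** Put $\alpha(0)=1/4$ and $\operatorname{cov}(\xi,\eta)=E\xi\eta-E\xi\,E\eta$. Let $\xi$ be $\mathcal F_j$-measurable and $\eta$ be $\mathcal G_{j+k}$-measurable, both real and bounded, with $k\ge0$. The covariance inequality of Ibragimov (1962), in its two forms, reads

$$
|\operatorname{cov}(\xi,\eta)|\le4\|\xi\|_\infty\|\eta\|_\infty\,\alpha(k),\qquad E|E(\eta\mid\mathcal F_j)-E\eta|\le4\|\eta\|_\infty\,\alpha(k). \tag{A.3}
$$

To recall why, let $|\xi|,|\eta|\le1$. Replacing $\xi$ by the sign ($\pm1$) of $E(\eta\mid\mathcal F_j)-E\eta$ raises $|\operatorname{cov}(\xi,\eta)|$ to $E|E(\eta\mid\mathcal F_j)-E\eta|$. Next replace $\eta$ by a sign in the same way, conditioning on $\mathcal G_{j+k}$. The covariance of two signs $2I_A-1$ and $2I_B-1$ is $4\{P(A\cap B)-P(A)P(B)\}$, which proves (A.3). For complex variables, splitting into real and imaginary parts gives the first inequality with 16 in place of 4.

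In both lemmas below, $Y_j=g(X_j)$ for a real Borel function $g$ with $|g|\le M$ and $EY_j=0$. We write $S_k=Y_1+\dots+Y_k$ and $S_0=0$. The constants

$$
\Gamma=4\sum_{l\in\mathbb Z}\alpha(|l|),\qquad \Lambda=16\sum_{l\ge1}l\,\alpha(l)
$$

are finite by (A2) and do not depend on $g$. Stationarity and (A.3) give

$$
k^{-1}ES_k^2=\sum_{|l|<k}\Big(1-\frac{|l|}k\Big)EY_0Y_l\le\Gamma M^2. \tag{A.4}
$$

### A.2 Proof of Theorem 1

**Lemma A.1** *Fix $s\in\mathbb R$ and let $\varphi_k=Ee^{isS_k}$. For all positive integers $m$ and $b$,*

$$
|\varphi_{mb}-\varphi_b^m|\le m\Lambda M^2s^2 .
$$

**Proof.** For $1\le j\le a<k\le a+b$, put

$$
U_j=e^{isS_j}-e^{isS_{j-1}},\qquad W_k=e^{is(S_{a+b}-S_{k-1})}-e^{is(S_{a+b}-S_k)} .
$$

Then $U_j$ is $\mathcal F_j$-measurable, $W_k$ is $\mathcal G_k$-measurable, and both have modulus at most $M|s|$. The sums telescope:

$$
e^{isS_a}=1+\sum_jU_j,\qquad e^{is(S_{a+b}-S_a)}=1+\sum_kW_k .
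$$

At most $l$ of the pairs $(j,k)$ have $k-j=l$. Hence, by stationarity and (A.3),

$$
|\varphi_{a+b}-\varphi_a\varphi_b|=\Big|\sum_{j,k}\operatorname{cov}(U_j,W_k)\Big|\le16M^2s^2\sum_{l\ge1}l\,\alpha(l)=\Lambda M^2s^2 .
$$

Apply this with $a=b,2b,\dots,(m-1)b$ and use $|\varphi_b|\le1$. $\square$

**Proof of Theorem 1.** By (A.1), $\hat F(x)$ is the average over $1\le j\le n$ of

$$
Z_{nj}=\int I\{X_j\le x+hv\}\,\mathbf K(v)\,dv,\qquad |Z_{nj}|\le\kappa .
$$

Almost surely, no coordinate of $X_j$ equals the corresponding coordinate of $x$. Since $h_{\max}\to0$, it follows that $Z_{nj}\to I\{X_j\le x\}$ a.s. Bounded convergence and (A.3) give

$$
\operatorname{cov}(Z_{n0},Z_{nl})\to\gamma(l),\qquad |\operatorname{cov}(Z_{n0},Z_{nl})|\le4\kappa^2\alpha(|l|).
$$

In particular $\sum_l|\gamma(l)|<\infty$.

For each $n$, take $Y_j=Z_{nj}-EZ_{nj}$ and $M=2\kappa$. Fix $t\in\mathbb R$ and set

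$$
s=t/\sqrt n,\qquad b=\lfloor n^{1/5}\rfloor,\qquad m=\lfloor n/b\rfloor .
$$

Dominated convergence in (A.4) yields $ES_b^2/b\to V(x)$. Since $ES_b=0$ and $|S_b|\le Mb$, Taylor's formula gives

$$
m(\varphi_b-1)=-\frac{t^2}2\cdot\frac{mb}n\cdot\frac{ES_b^2}b+O\Big(\frac{b^2}{\sqrt n}\Big)\to-\frac{t^2V(x)}2 .
$$

Thus $\varphi_b^m\to e^{-t^2V(x)/2}$. Since $|S_n-S_{mb}|\le Mb$, Lemma A.1 shows that

$$
|\varphi_n-\varphi_b^m|\le\frac{M|t|\,b}{\sqrt n}+\frac{\Lambda M^2t^2}{b}\to0 .
$$

Now $\varphi_n$ is the characteristic function of $\sqrt n\,\{\hat F(x)-E\hat F(x)\}$ at $t$. Lévy's continuity theorem and (A.2) complete the proof. $\square$

### A.3 Proof of Theorem 2

**Lemma A.2** *Let $M=1$. For all positive integers $n$ and $q$, all $0<s\le1/q$ and all $y>0$,*

$$
P\{s|S_n|>\Gamma ns^2+2y+1\}\le2e^{-y}+22\,n\,\alpha(q).
$$

**Proof.** For $1\le r\le\lceil n/q\rceil$, let

$$
B_r=S_{\min(rq,n)}-S_{(r-1)q},\qquad L_r=\log E(e^{sB_r}\mid\mathcal F_{(r-2)q}).
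$$

The variable $e^{sB_r-L_r}$ is $\mathcal F_{rq}$-measurable and has conditional mean 1 given $\mathcal F_{(r-2)q}$. By successive conditioning, the product of these variables over even $r$ has mean 1, and so does the product over odd $r$. The Cauchy-Schwarz inequality gives $E\exp\{(sS_n-\sum_rL_r)/2\}\le1$. Hence, by Markov's inequality,

$$
P\Big\{sS_n>\sum_rL_r+2y\Big\}\le e^{-y}. \tag{A.5}
$$

Put $R_r=E(e^{sB_r}\mid\mathcal F_{(r-2)q})-Ee^{sB_r}$. We have $|sB_r|\le1$ and $EB_r=0$. Using $\log u\le u-1$, and $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$
L_r\le Ee^{sB_r}-1+R_r\le s^2EB_r^2+R_r .
$$

Here $\sum_rEB_r^2\le\Gamma n$ by (A.4), and $E|R_r|\le4e\,\alpha(q)\le11\,\alpha(q)$ by (A.3). So, by Markov's inequality again,

$$
P\Big\{\sum_rL_r>\Gamma ns^2+1\Big\}\le P\Big\{\sum_r|R_r|>1\Big\}\le11\,n\,\alpha(q). \tag{A.6}
$$

Add (A.5) and (A.6), and repeat with $-g$ in place of $g$. $\square$

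**Proof of Theorem 2.** For $n\ge3$, set

$$
s=(\log n/n)^{1/2},\qquad q=\lfloor1/s\rfloor,\qquad y=(d+2)\log n,\qquad C=\Gamma+2d+5 .
$$

For any $x\in[-\infty,\infty]^d$, Lemma A.2 with $Y_j=I\{X_j\le x\}-F(x)$ gives

$$
P\{|F_n(x)-F(x)|>Cs\}\le2n^{-d-2}+22\,n\,\alpha(q). \tag{A.7}
$$

We now use the usual Glivenko-Cantelli grid. The marginals of $F$ are continuous, so each axis $[-\infty,\infty]$ can be cut into $n$ intervals of marginal probability $1/n$. Their endpoints form a product grid $T_n$ of $(n+1)^d$ points. Every $x$ lies between grid points $x^-\le x\le x^+$ with $F(x^+)-F(x^-)\le d/n$. Since $F_n$ and $F$ are monotone,

$$
\sup_x|F_n(x)-F(x)|\le\max_{x\in T_n}|F_n(x)-F(x)|+d/n .
$$

By (A2), the right side of (A.7) multiplied by $(n+1)^d$ is summable in $n$. By the Borel-Cantelli lemma, almost surely the maximum over $T_n$ is at most $Cs$ for all large $n$. For such $n$, (A.1) and (A.2) give

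$$
\sup_x|\hat F(x)-F(x)|\le\kappa\sup_x|F_n(x)-F(x)|+\sup_x|E\hat F(x)-F(x)|\le\kappa C\Big(\frac{\log n}n\Big)^{1/2}+o(n^{-1/2}).\qquad\square
$$
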